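\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}
\title{A necessary and sufficient condition for robust lower semicontinuity of fixed point sets on infinite-dimensional compact convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be an infinite-dimensional compact convex subset of a normed space, and let $T$ be an upper semicontinuous self-mapping of $A$ with nonempty closed convex values. We prove that the fixed point set of $T$ is lower semicontinuous under all perturbations of the same kind, in the uniform Hausdorff metric, if and only if a stable cohomotopy index is nonzero near each fixed point. The index also gives the exact size of the perturbation needed to clear a closed set of fixed points. For continuous mappings, a stable isolated fixed point can have a $d$-dimensional value exactly when $d$ is finite and the $d$-th stable homotopy group of spheres is nonzero. We also determine which continuous problems over a compact parameter space can be approximated by problems whose solution mapping is lower semicontinuous everywhere. The results are applied to pessimistic Stackelberg games and to estimating stability radii of Lipschitz mappings on the Hilbert cube.
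\end{abstract}

\section{Introduction}

The feasible set of a parametric quasi-equilibrium problem is a fixed point set $S(\lambda)=\{x\in A:x\in T(x,\lambda)\}$, and stability theorems for such problems often take the lower semicontinuity of $S$ as a hypothesis \cite{AK}. Han and Huang \cite{HH} asked which conditions on $T$ guarantee it. For continuous mappings with closed convex values on a compact convex subset of a reflexive Banach space, they showed that it holds at $\lambda_0$ if the graph of $T(\cdot,\lambda_0)$ is convex and rotund. This condition concerns only the unperturbed mapping, so it makes every fixed point \emph{essential} in the sense of Fort \cite{Fort} and Jiang \cite{Jiang}. In an infinite-dimensional space, however, a compact graph has no interior, and rotundity then permits only one fixed point.

Other known results leave a large gap. All fixed points of a generic mapping are essential \cite{Fort,Jiang}, but this says nothing about a given mapping. Contractivity \cite{Lim} and a nonzero fixed point index \cite{Gor} give sufficient conditions for stability. For single-valued maps in Euclidean space the index condition is also necessary \cite{ON}, and the case of an interval is studied in \cite{DDN}. For set-valued mappings it is not necessary, as the constant mapping $T\equiv A$ shows. This leaves the question: \emph{exactly which fixed points of a convex-valued mapping on an infinite-dimensional compact convex set are essential?}

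This paper answers that question for all upper semicontinuous mappings with nonempty closed convex values. We attach a stable cohomotopy class to a closed set $D$, a polytope approximating $A$, and a level $\eps>0$. Theorem \ref{main} says that a perturbation of size less than $\eps$ can remove all fixed points from $D$ if and only if this class vanishes for some polytope. Theorem \ref{lsc} is the resulting criterion for lower semicontinuity under all perturbations. For continuous mappings there are two further results.
\begin{itemize}
\item The stability of an isolated fixed point $x_0$ is decided in the stable homotopy group of spheres $\pi^s_d$, where $d=\dim T(x_0)$. For example, stability is possible for $d=1,2,3$, where the fixed point index is zero, and impossible for $d=4,5,12,61,\infty$ (Theorem \ref{isolated}).
\item The same class decides whether a problem over a compact parameter space is within a given distance of one whose solution mapping is lower semicontinuous at \emph{every} parameter (Theorem \ref{global}).
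\end{itemize}
The hypothesis of infinite dimension cannot be dropped from the main theorem (Example \ref{finite}).

Several ingredients come from earlier work. Stable homotopy invariants built from finite-dimensional approximations or from parametrized fixed points are due to G\k{e}ba and Granas \cite{GG} and Dold \cite{Dold}, among others. Gabor and Kryszewski \cite{GK} used such invariants to prove existence for set-valued perturbations of Fredholm operators. The closest quantitative work is that of Franek and Kr\v{c}\'al \cite{FK1,FK2}, who describe the robustness of zeros of a single-valued map into $\R^n$ by extension problems and cohomotopy. What is new here is the converse for convex-valued mappings: a stable null-homotopy is converted into a convex-valued perturbation inside $A$, with no loss in size.

Section 2 defines the index and collects the tools. Section 3 contains the main theorems. Section 4 treats Stackelberg games and computability.

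\section{Preliminaries}

Let $A$ be a nonempty compact convex subset of a normed space $X$, and let $\Lambda$ be a nonempty compact metric space. Points of $A\times\Lambda$ are written $\xi=(x,\lambda)$, and $\lambda$ is omitted when $\Lambda$ is a point. Products carry the maximum metric. We put $I=[-1,1]$ and $B(x,s)=\{z\in A:\|z-x\|\le s\}$. The standard $l$-simplex is $\Delta^l$. The relative interior and relative boundary of a finite-dimensional convex set are denoted by $\ri$ and $\partial$.

A \emph{correspondence} is a mapping $T:A\times\Lambda\to2^A$ with nonempty values and closed graph; equivalently, $T$ is upper semicontinuous with nonempty closed values. It is a \emph{Kakutani mapping} if its values are convex. Continuity refers to the Hausdorff metric $H$. We write
\[
\Fix T=\{\xi:x\in T(\xi)\},\qquad S(\lambda)=\{x:(x,\lambda)\in\Fix T\},\qquad H_\infty(T,T')=\sup_\xi H(T(\xi),T'(\xi)),
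\]
and $\omega_T(\delta)=\sup\{H(T(x,\lambda),T(z,\lambda)):\|x-z\|\le\delta,\ \lambda\in\Lambda\}$. For a Kakutani mapping every $S(\lambda)$ is nonempty, by the Kakutani--Fan--Glicksberg theorem. The letter $D$ denotes a closed subset of $A\times\Lambda$, and
\[
D_\delta=\{(z,\lambda)\in A\times\Lambda:\|z-x\|\le\delta\text{ for some }(x,\lambda)\in D\}.
\]

\begin{definition}\rm
The \emph{stability radius} of a Kakutani mapping $T$ on $D$ is
\[
\rho(T,D)=\inf\{H_\infty(T,T'):T'\text{ is a Kakutani mapping and }D\cap\Fix T'=\emptyset\}\in[0,\infty].
\]
\end{definition}

\begin{definition}\rm
A \emph{deformation} of a Kakutani mapping $T_0:A\to2^A$ is a family of Kakutani mappings $T(\cdot,\lambda)$, indexed by any metric space, such that $T(\cdot,\lambda_0)=T_0$ and $H_\infty(T(\cdot,\lambda),T_0)\to0$ as $\lambda\to\lambda_0$. A fixed point $x_0$ of $T_0$ is \emph{essential} if $\dist(x_0,S(\lambda))\to0$ as $\lambda\to\lambda_0$ for every deformation.
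\end{definition}

\begin{remark}\rm
The solution mapping is lower semicontinuous (l.s.c.) at $\lambda_0$ for every deformation if and only if all fixed points of $T_0$ are essential. The uniform convergence in the definition is automatic when $T$ is continuous at each point of $A\times\{\lambda_0\}$, as is assumed in \cite{HH}.
\end{remark}

\begin{lemma}[see \cite{Michael,GD}]\label{tools}
Let $Z$ be a metric space and $Z_0\subseteq Z$ a closed set.
\begin{itemize}
\item[(i)] (Michael) A continuous mapping $F:Z\to2^A$ with nonempty closed convex values has a continuous selection through any point of its graph. For continuous $v:Z\to A$ and $\kappa>0$, it has a continuous selection $f$ with $\|f-v\|\le\dist(v,F)+\kappa$ pointwise.
\item[(ii)] (Dugundji) A continuous map from $Z_0$ into a convex subset of a normed space extends continuously to $Z$, with values in that subset.
\item[(iii)] (Borsuk) If two maps from $Z_0$ into a sphere, or into $\R^n\setminus\{0\}$, are homotopic and one extends to $Z$, then so does the other.
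\end{itemize}
\end{lemma}

We also need a standard outer approximation.

\begin{lemma}\label{outer}
A Kakutani mapping $T'$ without fixed points in $D$ is contained in a continuous Kakutani mapping $T''$ without fixed points in $D$. If $T$ is a continuous Kakutani mapping and $H_\infty(T,T')<c$, one can arrange that $H_\infty(T,T'')<c$.
\end{lemma}
\begin{proof}
Take a finite partition of unity $(\theta_i)$ subordinate to open sets $U_i\subseteq A\times\Lambda$ of diameter less than $\kappa$, and put $T''(\xi)=\sum_i\theta_i(\xi)\,\overline{\conv}\,T'(U_i)$. This set contains $T'(\xi)$. It lies in the closed convex hull of the values of $T'$ on the $\kappa$-ball about $\xi$. If such mappings had fixed points in $D$ for arbitrarily small $\kappa$, upper semicontinuity and convexity would make a cluster point a fixed point of $T'$. The last assertion follows from the same two inclusions and the uniform continuity of $T$.
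\end{proof}

For a compact metric pair $(M,L)$, the \emph{stable cohomotopy group} is
\[
\pi_s^n(M,L)=\varinjlim_m\,[\Sigma^m(M/L),S^{n+m}].
\]
Here $M/L$ is the one-point compactification of $M\setminus L$, and homotopy classes are pointed. For a convex body $K$ of dimension $n+d$ we have $\pi_s^n(K,\partial K)\cong\pi^s_d$.

Let $V$ be an oriented $n$-dimensional Euclidean space. A continuous map $g:M\to V$ with no zero on $L$ defines a class $[g]\in\pi^n_s(M,L)$, by collapsing the complement of a small ball about $0$. The class is natural in $(M,L)$. It is invariant under homotopies without zeros on $L$, and it vanishes if $g$ has no zero. If $Q$ is a polytope and $q\in\ri Q$, the class of $(g,z-q)$ on
\[
(M,L)\times(Q,\partial Q)=(M\times Q,\ L\times Q\cup M\times\partial Q)
\]
is a suspension of $[g]$. Hence it vanishes exactly when $[g]$ does.

\begin{lemma}\label{extension}
If $[g]=0$, then for some $m\ge1$ there is a continuous nowhere zero map $\Phi:M\times I^m\to V\times\R^m$ that equals $(g,w)$ on $L\times I^m\cup M\times\partial I^m$, where $w$ is the coordinate in $I^m$.
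\end{lemma}
\begin{proof}
Choose $m$ so that $G=(g,w')$ on $(M',L')=(M,L)\times(I^{m-1},\partial I^{m-1})$ induces a null-homotopic map $M'/L'\to S^{n+m-1}$. Consider $(G,t)/|(G,t)|$ on $L'\times I\cup M'\times\partial I$. On $L'\times I\cup M'\times\{-1\}$ it misses the north pole. Compose it with a map, homotopic to the identity, that collapses the complement of a small polar cap. The composite is constant on that set and is the induced map on $M'\times\{1\}$. The null-homotopy therefore extends it to $M'\times I$. Now apply Lemma \ref{tools}(iii).
\end{proof}

We can now define the index. Let $P\subseteq A$ be a polytope of dimension $n$, let $V$ be the linear space parallel to $\aff P$, and let $\eps>H(P,A)$. Put
\[
\Y_\eps=\{y:A\to\ri P\ \text{continuous}:\ \|y(a)-a\|<\eps\text{ for all }a\in A\}.
\]
This is an open convex subset of $C(A,\aff P)$, and a partition of unity shows that it is nonempty. Let $\Prob(A)$ be the compact metrizable space of probability measures on $A$. For a correspondence $T$, define
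\begin{align*}
\Omega&=\{(x,\lambda,\mu):(x,\lambda)\in D,\ x\in P,\ \mu\in\Prob(A)\},\\
M&=\{(\xi,\mu)\in\Omega:\supp\mu\subseteq T(\xi)\},\\
O_\eps&=\Big\{(\xi,\mu)\in\Omega:x=\textstyle\int y\,d\mu\text{ for some }y\in\Y_\eps\Big\}.
\end{align*}
Let $\psi(\xi,a)$ be the distance from $(\xi,a)$ to the graph of $T$. Then $M$ is the zero set of $\int\psi(\xi,\cdot)\,d\mu$, so it is compact. The set $O_\eps$ is open in $\Omega$. Indeed, if $y$ works at one point, then at nearby points one can use the translate
\begin{equation}\label{translate}
y+\Big(x-\int y\,d\mu\Big).
\end{equation}

\begin{definition}\rm
Choose $h\in\Y_\eps$ and let $g(\xi,\mu)=x-\int h\,d\mu\in V$. The \emph{index} of $T$ on $D$ at level $\eps$, relative to $P$, is
\[
e(T,D,P,\eps)=[g]\in\pi^n_s(M,M\setminus O_\eps).
\]
Whenever this symbol is used, it is understood that $H(P,A)<\eps$.
\end{definition}

\begin{remark}\label{support}\rm
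The index does not depend on $h$, because $\Y_\eps$ is convex. If it vanishes at one level, it vanishes at all higher levels. To check that $(\xi,\mu)\in O_\eps$, it suffices to find a suitable $y$ on $\supp\mu$: one extends it by Lemma \ref{tools}(ii) and interpolates to $h$ within a small neighborhood of $\supp\mu$.
\end{remark}

\section{The main results}

The first lemma produces a perturbation from a vanishing index. Its proof introduces an auxiliary finite-dimensional unknown and then stores that unknown in unused directions of $A$.

\begin{lemma}\label{remove}
Let $A$ be infinite-dimensional, let $T$ be a correspondence, and suppose that $e(T,D,P,\eps)=0$. Then there is a continuous map $Y:A\times\Lambda\times A\to A$, with range in a polytope, such that $\|Y(\xi,a)-a\|<\eps$ everywhere and
\[
x\notin\conv Y(\xi,T(\xi))\qquad\text{for all }\xi=(x,\lambda)\in D.
\]
\end{lemma}
\begin{proof}
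If $\Omega$ is empty, take $Y(\xi,a)=h(a)$. Otherwise fix an inner product on $V$, and write $|\cdot|$ for Euclidean norms.

\emph{Step 1: a field without zeros over $M$.} Take $\Phi$ from Lemma \ref{extension}. Extend it to a continuous map $\Phi=(p,q):\Omega\times I^m\to V\times\R^m$ that equals $(g,w)$ on $(\Omega\setminus O_\eps)\times I^m$ and on $\Omega\times\partial I^m$. Over a neighborhood of $\Omega\setminus O_\eps$ we have $|\Phi-(g,w)|<|g|$, so linear interpolation with $(g,w)$ there creates no zeros. We may thus assume that $\Phi=(g,w)$ outside $O'\times I^m$ for a compact set $O'\subseteq O_\eps$. Since $\Phi$ has no zero on $M\times I^m$, compactness gives $\nu>0$ such that
\begin{equation}\label{nu}
\int\psi(\xi,\cdot)\,d\mu\le\nu\quad\Longrightarrow\quad|\Phi(\xi,\mu,w)|\ge\nu.
\end{equation}

\emph{Step 2: a displacement of the values.} Patch the local choices (\ref{translate}) by a partition of unity. This gives a continuous map $y^*:O_\eps\to\Y_\eps$ with $\int y^*\,d\mu=x$. Let $\chi:\Omega\to[0,1]$ be continuous, equal to $1$ on $O'$, and supported in $O_\eps$. Put $y=(1-\chi)h+\chi y^*$, a continuous map $\Omega\to\Y_\eps$. Then $x-\int y\,d\mu=(1-\chi)g$, and $p=g$ wherever $\chi<1$. Hence
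\begin{equation}\label{average}
\int\langle p,y(a)-x\rangle\,d\mu(a)\le0\qquad\text{on }\Omega\times I^m.
\end{equation}
By compactness there is $t>0$ such that $y-tp\in\Y_\eps$ on $\Omega\times I^m$.

\emph{Step 3: an auxiliary equation.} We must pass from the average in (\ref{average}) to all points of $T(\xi)$. Let $R$ bound $|\langle p,y(a)-x\rangle|$, put $N=(R+1)/\nu$, and define
\[
u(a)=\langle p,y(a)-x\rangle-N\psi(\xi,a).
\]
This function is continuous on the compact space $\Omega\times I^m\times A$. Fix $0<\kappa<\min\{1,t\nu^2\}$. Choose $a_0,\dots,a_l\in A$ such that $\max_ju(a_j)\ge\max_Au-\kappa$ throughout $\Omega\times I^m$.

Let $Q=\Delta^l\times I^m$. For $z=(b,w)\in Q$ and $\xi\in D$ with $x\in P$, evaluate $p,q,y,u$ at $(\xi,\mu_b,w)$, where $\mu_b$ has mass $b_j$ at $a_j$. Put
\[
\tilde y(\xi,z)=y-tp,\qquad \varphi(\xi,z)=\operatorname{proj}_Q\big(b+(u(a_j))_j,\ w-q\big),
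\]
where $\operatorname{proj}_Q$ is the Euclidean projection. Extend $\tilde y$ and $\varphi$ to $A\times\Lambda\times Q$, with values in $\Y_\eps$ and $Q$ respectively. Set $C(\xi,z)=\conv\tilde y(\xi,z)(T(\xi))\subseteq P$. We claim that
\begin{equation}\label{aux}
\xi\in D,\quad\varphi(\xi,z)=z\quad\Longrightarrow\quad x\notin C(\xi,z).
\end{equation}

This is clear if $x\notin P$, so let $x\in P$. If $w\in\partial I^m$, then $q=w$, and the second component of $\varphi$ is $0\ne w$. So $w$ is an interior point, and $q=0$. The equation for the first component says that $\int u\,d\mu_b=\max_ju(a_j)$. By (\ref{average}), every $a\in T(\xi)$ therefore satisfies
\[
\langle p,y(a)-x\rangle=u(a)\le\kappa+\int u\,d\mu_b\le\kappa-N\int\psi(\xi,\cdot)\,d\mu_b.
\]
The left side is at least $-R$, so $\int\psi\,d\mu_b\le\nu$. By (\ref{nu}) we get $|p|=|\Phi|\ge\nu$. Consequently
\[
\langle p,y(a)-tp-x\rangle\le\kappa-t\nu^2<0\qquad\text{for all }a\in T(\xi).
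\]
Thus $p$ separates $x$ from $C(\xi,z)$, which proves (\ref{aux}). The graph of $C$ is closed, so $\dist(x,C(\xi,z))$ has a positive lower bound $\beta$ on the compact set where $\xi\in D$ and $\varphi(\xi,z)=z$.

\emph{Step 4: storing $z$ in $A$.} Since $A$ is infinite-dimensional, there is an affine embedding $\iota:Q\to A$ whose direction space meets $V$ only at $0$. For $0<\tau<1$, the map $(v,z)\mapsto(1-\tau)v+\tau\iota(z)$ embeds $P\times Q$ in $A$. By Lemma \ref{tools}(ii) there is a continuous $\zeta:A\to Q$ with $\zeta((1-\tau)v+\tau\iota(z))=z$ for all $(v,z)\in P\times Q$. Define
\[
Y(\xi,a)=(1-\tau)\,\tilde y(\xi,\zeta(x))(a)+\tau\,\iota\big(\varphi(\xi,\zeta(x))\big).
\]
For small $\tau$, compactness gives $\|Y(\xi,a)-a\|<\eps$ everywhere.

Suppose that $\xi\in D$ and $x\in\conv Y(\xi,T(\xi))$, and put $z=\zeta(x)$. Then $x=(1-\tau)v+\tau\iota(\varphi(\xi,z))$ for some $v\in C(\xi,z)$. Applying $\zeta$ gives $z=\varphi(\xi,z)$. Hence $\beta\le\|x-v\|\le\tau\diam A$, which is false for small $\tau$.
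\end{proof}

The second lemma goes in the opposite direction and holds in every dimension.

\begin{lemma}\label{vanish}
Let $T$ be a correspondence, and let $T''$ be a continuous Kakutani mapping without fixed points in $D_\delta$. Suppose that $\eta\ge0$ and
\[
\dist(a,T''(z,\lambda))\le\eta\qquad\text{whenever }a\in T(x,\lambda)\text{ and }\|x-z\|\le\delta.
\]
Then $e(T,D,P,\eta+\delta)=0$ for every polytope $P\subseteq A$ with $H(P,A)<\delta$.
\end{lemma}
\begin{proof}
Put $\eps=\eta+\delta$ and take $h\in\Y_\delta$. Choose $\kappa>0$ such that $\|h(a)-a\|\le\delta-2\kappa$ on $A$ and $\dist(z,T''(z,\lambda))>\kappa$ on $D_\delta$. By Lemma \ref{tools}(i) there is a continuous $f(z,\lambda,a)\in T''(z,\lambda)$ with
\[
\|f(z,\lambda,a)-a\|\le\dist(a,T''(z,\lambda))+\kappa.
\]
Take a polytope $Q\subseteq A$ and a continuous map $h':A\to\ri Q$ within $\kappa$ of the identity. For $(x,\lambda,\mu,z)\in M\times Q$ and $0\le t\le1$, write $f=f(z,\lambda,a)$ and put
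\[
G_t=\left(x-\int\big[(1-t)h(a)+t\,h(f)\big]d\mu(a),\ \ z-h'\Big(\int\big[(1-t)a+tf\big]d\mu(a)\Big)\right).
\]

At a zero of $G_t$ we have $z\in\ri Q$ and $\|x-z\|\le\delta$. The first integrand then lies in $\ri P$. For $a\in\supp\mu$ it is within $\delta-2\kappa+\eta+\kappa<\eps$ of $a$. By Remark \ref{support}, $(x,\lambda,\mu)\in O_\eps$. So the class of $G_t$ on $(M,M\setminus O_\eps)\times(Q,\partial Q)$ is defined and is independent of $t$.

The map $G_0$ is linearly homotopic to $(g,z-q)$ for any $q\in\ri Q$, so its class is a suspension of the index. A zero of $G_1$ would give $(z,\lambda)\in D_\delta$ with $\dist(z,T''(z,\lambda))\le\kappa$. Hence $G_1$ has no zero, and the index vanishes.
\end{proof}

\begin{theorem}\label{main}
Let $A$ be infinite-dimensional, let $T$ be a Kakutani mapping, let $D\subseteq A\times\Lambda$ be closed, and let $\eps>0$. The following statements are equivalent.
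\begin{itemize}
\item[(i)] $\rho(T,D)<\eps$.
\item[(ii)] $e(T,D,P,\eps)=0$ for some polytope $P\subseteq A$.
\item[(iii)] $e(T,D,P,\eps)=0$ for every polytope $P\subseteq A$ with $H(P,A)$ sufficiently small.
\end{itemize}
In particular,
\[
\rho(T,D)=\inf\{\eps>0:e(T,D,P,\eps)=0\text{ for some }P\}.
\]
Moreover, a single polytope gives a lower bound: if $H(P,A)<\delta$ and $e(T,D,P,\eps)\ne0$, then
\begin{equation}\label{certificate}
\rho(T,D_\delta)\ge\eps-\delta-\omega_T(\delta).
\end{equation}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii). Given (ii), take $Y$ from Lemma \ref{remove}. Then $T'(\xi)=\conv Y(\xi,T(\xi))$ is a Kakutani mapping without fixed points in $D$. Since $T$ has convex values, $H_\infty(T,T')\le\max\|Y(\xi,a)-a\|<\eps$. This is (i).

Given (i), choose $T'$ without fixed points in $D$ and with $\eta_0=H_\infty(T,T')<\eps$. Take $T''\supseteq T'$ from Lemma \ref{outer}. For small $\delta$, the mapping $T''$ has no fixed point in $D_\delta$, and $\eta_0+\omega_{T''}(\delta)+\delta<\eps$. Lemma \ref{vanish} with $\eta=\eta_0+\omega_{T''}(\delta)$ gives (iii).

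Finally, let $T'$ be any Kakutani mapping without fixed points in $D_\delta$. Apply Lemma \ref{outer} on $D_\delta$, and then Lemma \ref{vanish} with $\eta=H_\infty(T,T')+\omega_T(\delta)$. The index vanishes at level $\eta+\delta$. If it is nonzero at level $\eps$, then $\eps<\eta+\delta$, which proves (\ref{certificate}).
\end{proof}

\begin{remark}\rm
The perturbation $\conv Y(\xi,T(\xi))$ is continuous if $T$ is continuous, and single-valued if $T$ is single-valued. So the same formula gives the stability radius within either class.
\end{remark}

\begin{theorem}\label{lsc}
Let $A$ be infinite-dimensional, and let $x_0$ be a fixed point of a Kakutani mapping $T_0:A\to2^A$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $x_0$ is essential.
\item[(ii)] For every $s>0$ there is $\eps>0$ such that $e(T_0,B(x_0,s),P,\eps)\ne0$ for all polytopes $P\subseteq A$ with $H(P,A)<\eps$.
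\end{itemize}
If $T_0$ is continuous, they are also equivalent to the following.
\begin{itemize}
\item[(iii)] For every $s>0$ there are $\delta\in(0,s]$, one polytope $P\subseteq A$ with $H(P,A)<\delta$, and $\eps>\delta+\omega_{T_0}(\delta)$ such that $e(T_0,B(x_0,s),P,\eps)\ne0$.
\end{itemize}
Consequently, $S$ is l.s.c.\ at $\lambda_0$ for every deformation of $T_0$ if and only if (ii) holds at every fixed point of $T_0$.
\end{theorem}
\begin{proof}
If $\rho(T_0,B(x_0,s))>0$ for all $s>0$, then $x_0$ is essential by definition. Conversely, suppose that this radius is zero for some $s$. Choose Kakutani mappings $T_k$ without fixed points in $B(x_0,s)$ and with $H_\infty(T_k,T_0)\to0$. Put $T(\cdot,0)=T_0$ and $T(\cdot,1/k)=T_k$, and interpolate by convex combinations. This deformation shows that $x_0$ is not essential. If $T_0$ is continuous, the deformation can be taken continuous on $A\times[0,1]$, by Lemma \ref{outer}.

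Theorem \ref{main} now gives the equivalence of (i) and (ii). For continuous $T_0$, (ii) implies (iii) on taking $\delta$ small. By (\ref{certificate}), (iii) implies that $\rho(T_0,B(x_0,2s))>0$ for all $s>0$.
\end{proof}

At an isolated fixed point the criterion can be made explicit. Let $T:A\to2^A$ be a continuous Kakutani mapping, let $x_0$ be its only fixed point in $D=B(x_0,s)$, where $s>0$, and put $d=\dim T(x_0)$.

Suppose that $d<\infty$ and $x_0\in\ri T(x_0)$. Choose continuous selections $f_0,\dots,f_d$ of $T$ such that the points $f_j(x_0)$ span a $d$-simplex with barycenter $x_0$. For a polytope $P$ with $x_0\in P\subseteq A$ and a continuous map $h:A\to\ri P$, put
\[
G(b,x)=x-\sum_{j=0}^db_j\,h(f_j(x))\qquad\text{on }K=\Delta^d\times(D\cap P).
\]
Call $(P,h)$ \emph{fine} when $\sup_a\|h(a)-a\|$ is small. As this supremum tends to $0$, the zeros of $G$ approach $(\bar b,x_0)$, where $\bar b$ is the barycenter of $\Delta^d$. They also satisfy $x\in\ri P$. So for sufficiently fine pairs we obtain a class
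\[
[G]\in\pi_s^{\dim P}(K,\partial K)\cong\pi^s_d.
\]

\begin{theorem}\label{isolated}
Let $A$ be infinite-dimensional, let $x_0$ be an isolated fixed point of a continuous Kakutani mapping $T:A\to2^A$, and let $d=\dim T(x_0)$.
\begin{itemize}
\item[(i)] If $d=\infty$, or if $d<\infty$ and $x_0\notin\ri T(x_0)$, then $x_0$ is not essential.
\item[(ii)] In the remaining case, for every sufficiently fine $(P,h)$, the point $x_0$ is essential if and only if $[G]\ne0$ in $\pi^s_d$.
\end{itemize}
Furthermore, on every such $A$, the dimensions $d$ that occur at essential isolated fixed points of continuous Kakutani mappings are exactly the integers $d\ge0$ with $\pi^s_d\ne0$.
\end{theorem}
\begin{proof}
We use the following construction twice. Given $\eps>0$, let $f_0,\dots,f_m$ be continuous selections whose values at $x_0$ form an $\eps/2$-net of $T(x_0)$. For $\sigma<s$ let $U=\{x\in A:\|x-x_0\|<\sigma\}$, and put
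\[
T_1(x)=\{f_0(x),\dots,f_m(x)\}\ \text{ for }x\in U,\qquad T_1(x)=T(x)\ \text{ for }x\notin U.
\]
This is a correspondence contained in $T$, and $H_\infty(T_1,T)\le\eps$ when $\sigma$ is small.

(i) Take a finite $\eps/4$-net of $T(x_0)$ and contract it slightly towards a point $a\in T(x_0)$. If $d<\infty$, choose $a\in\ri T(x_0)$. If $d=\infty$, choose $a$ outside the affine hull of $x_0$ and the net. In both cases we get an $\eps/2$-net whose convex hull misses $x_0$. With selections through this net, the Kakutani mapping $\conv T_1$ has no fixed point in $D$. Hence $\rho(T,D)=0$.

(ii) It suffices to prove the following two claims.

\emph{Claim 1. If $[G]\ne0$ for arbitrarily fine pairs, then $x_0$ is essential.} Let $0<s'<s$. There is $\kappa>0$ such that $\|x-\sum_{j\le d}b_jf_j(x)\|\ge2\kappa$ for all $(b,x)\in\Delta^d\times D$ with $b\in\partial\Delta^d$ or $\|x-x_0\|\ge s'$. Let $T'$ be a continuous Kakutani mapping with $H_\infty(T,T')<\kappa$. It has continuous selections $f_j'$ within $\kappa$ of $f_j$.

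For fine pairs, the linear homotopy from $G$ to $x-\sum b_jh(f_j'(x))$ has no zero at the points just described, and none with $x\in\partial P$. If $[G]\neq0$, the second map therefore has a zero with $\|x-x_0\|<s'$. Passing to the limit over finer pairs gives a fixed point of $T'$ in $B(x_0,s')$. By Lemma \ref{outer}, $\rho(T,B(x_0,s'))\ge\kappa$.

\emph{Claim 2. If $[G]=0$ for arbitrarily fine pairs, then $\rho(T,D)=0$.} Given $\eps>0$, extend $f_0,\dots,f_d$ to a family $f_0,\dots,f_m$ as above, with distinct values at $x_0$. Decrease $\sigma$ so that on $U$ the points $f_j(x)$ are distinct and $\|f_j(x)-f_j(x_0)\|<\eps/4$. Require also that the $\sigma$-ball about $x_0$ in $\aff T(x_0)$ lie in $\conv\{f_0(x_0),\dots,f_d(x_0)\}$.

Form the space $M$ for $T_1$. Its part over $U$ is $\Delta^m\times(U\cap P)$. Put $\ell(b)=\sum_{j\le m}b_jf_j(x_0)$ and
\begin{gather*}
J=\{b\in\Delta^m:\|\ell(b)-x_0\|<\sigma/2\},\qquad A_j=\{v\in\ri P:\|v-f_j(x_0)\|<\eps/2\},\\
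N=\Big\{(b,x):b\in J,\ x\in U\cap\textstyle\sum_jb_jA_j\Big\}.
\end{gather*}
The set $N$ is open in $M$, and $N\subseteq O_\eps$ by Remark \ref{support}. For fine pairs, $N$ contains all zeros of $g$ on $M$. Indeed, at such a zero $\dist(x,T(x))$ is small. So $x$ is close to $x_0$, hence $\ell(b)$ is close to $x_0$, and $x=\sum b_jh(f_j(x))$ with $h(f_j(x))\in A_j$.

For fine pairs, the fiber of $N$ over $b\in J$ is a bounded open convex subset of $\aff P$ containing $\sum b_jh(f_j(x_0))$. Its gauge about this point depends continuously on $b$. Radial rescaling thus gives a homeomorphism $N\cong J\times\R^n$ over $J$, where $n=\dim P$.

The map $\ell$ sends $J'=J\cap\Delta^d$ homeomorphically onto the open $d$-ball $\ell(J)$. Moving linearly within the fibers of $\ell$ gives a proper deformation retraction of $J$ onto $J'$. Hence $N'=N\cap K$ is an open $(n+d)$-cell in the interior of $K$, and $N'\subseteq N$ induces a homotopy equivalence of one-point compactifications. We obtain isomorphisms
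\[
\pi_s^n(M,M\setminus N)\cong\pi_s^n(K,K\setminus N')\cong\pi_s^n(K,\partial K)
\]
that carry $[g]$ to $[G]$. For a fine pair with $[G]=0$, it follows that $e(T_1,D,P,\eps)=0$. Lemma \ref{remove}, applied to $T_1$, gives $\rho(T,D)\le2\eps$. This proves Claim 2.

For the last assertion, necessity follows from (i) and (ii). Conversely, represent a nonzero element of $\pi^s_d$ by a map $\alpha:\partial I^{k+d}\to\partial I^k$, and let $\gamma:I^{k+d}\to I^k$ be its radial extension. After translating $A$, we may identify $[-2,2]^{k+d}$ linearly with a subset of $A$. A continuous linear projection then gives coordinates $x=(x',x'',x''')$ on $X$, with $x'\in\R^k$ and $x''\in\R^d$. Let $\hat x=(\hat x',\hat x'')$ be the coordinatewise truncation of $(x',x'')$ to $I^{k+d}$, and put
\[
T(x)=\{\hat x'-\gamma(\hat x)\}\times I^d\times\{0\}.
\]
The origin is an isolated fixed point with a $d$-dimensional value. Take $s$ small and $f_j(x)=(\hat x'-\gamma(\hat x),v_j,0)$, where the $v_j\in I^d$ span a simplex with barycenter $0$.

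For a fine pair with $P\supseteq[-2,2]^{k+d}$, a linear homotopy replaces $G$ by $x-(1-t)\sum b_jf_j(x)-ta$, where $a\in\ri P$ and $t>0$ is small. This formula has no additional zeros on $\Delta^d\times\{x\in\aff P:\|x\|\le s\}$, so the class can be computed on that larger body. There we let $t\to0$ and obtain $(\gamma(x',x''),\,x''-\sum b_jv_j,\,x''')$. After an affine change of variables this is the product of $\gamma$ with an identity map. Hence $[G]=\pm[\alpha]\ne0$, and the origin is essential.
\end{proof}

\begin{remark}\rm
We have $\pi^s_1\cong\pi^s_2\cong\mathbb Z/2$ and $\pi^s_3\cong\mathbb Z/24$, while $\pi^s_4=\pi^s_5=\pi^s_{12}=0$ \cite{Toda} and $\pi^s_{61}=0$ \cite{WX}. This gives the dimensions listed in the introduction. For $d\ge1$ the ordinary fixed point index of $x_0$ is zero, because a selection $f$ with $f(x_0)\ne x_0$ has no fixed point in $D$.
\end{remark}

We turn to lower semicontinuity on the whole parameter space. Let $T:A\times\Lambda\to2^A$ be a continuous Kakutani mapping and let $c>0$. Consider the approximate solution sets
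\[
E_c(\lambda)=\{x\in A:\dist(x,T(x,\lambda))<c\}.
\]
A mapping $W:\Lambda\to2^A$ is a \emph{$c$-branch} if each parameter has a neighborhood $U$ and a finite set $F\subseteq A$ with the following property: for all $\lambda\in U$, we have $F\subseteq E_c(\lambda)$, and $W(\lambda)$ is the union of the components of $E_c(\lambda)$ that meet $F$.

Finite unions of $c$-branches are $c$-branches. The graph of a $c$-branch is open, because a path in $E_c(\lambda)$ remains in $E_c(\lambda')$ for $\lambda'$ near $\lambda$. Let $Z_c$ be the closed set of points of $A\times\Lambda$ that lie on no $c$-branch.

\begin{theorem}\label{global}
Let $T:A\times\Lambda\to2^A$ be a continuous Kakutani mapping and let $c>0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Some continuous Kakutani mapping $T'$ with $H_\infty(T,T')<c$ has a solution mapping that is l.s.c.\ on all of $\Lambda$.
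\item[(ii)] $\rho(T,Z_c)<c$.
\end{itemize}
If $A$ is infinite-dimensional, they hold if and only if $e(T,Z_c,P,c)=0$ for some polytope $P\subseteq A$. In any dimension, they hold for every $c>0$ if all the sets $S(\lambda)$ are connected.
\end{theorem}
\begin{proof}
Assume (i). The solution mapping $S'$ of $T'$ has a closed graph, so it is continuous, and $S'(\lambda)\subseteq E_c(\lambda)$. Fix $\lambda_0$. There is $\kappa>0$ such that, for $\lambda$ near $\lambda_0$, we have $B(x,\kappa)\subseteq E_c(\lambda)$ for all $x\in S'(\lambda_0)$. Let $F$ be a finite $\kappa/2$-net of $S'(\lambda_0)$. When also $H(S'(\lambda),S'(\lambda_0))<\kappa/2$, the sets $F$ and $S'(\lambda)$ meet the same components of $E_c(\lambda)$. So these components form a $c$-branch containing $\Fix T'$, and (ii) follows.

Assume (ii). By Lemma \ref{outer} there is a continuous $T'$ with $H_\infty(T,T')<c$ and no fixed point in $Z_c$. By compactness, $\Fix T'$ lies on a single $c$-branch $W$, which we identify with its graph. We first enlarge $\Fix T'$ to the graph of a continuous mapping inside $W$.

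Put $w(\xi)=\frac12\min\{1,\dist(\xi,(A\times\Lambda)\setminus W)\}$. For nonempty compact $C\subseteq W(\lambda)$ and $t\in[0,1]$, define
\[
\Gamma_{\lambda,t}(C)=\bigcup_{x\in C}B\big(x,t\,w(x,\lambda)\big).
\]
This is a compact subset of $W(\lambda)$ that depends continuously on $(\lambda,t,C)$. Cover $\Lambda$ by finitely many open sets $U_i$ with finite sets $F_i$ as in the definition of a branch. Choose continuous functions $t_i:\Lambda\to[0,1]$ with supports $\Lambda_i\subseteq U_i$ and $\max_it_i\equiv1$. The set $R=\Fix T'\cup\bigcup_i(F_i\times\Lambda_i)$ is a compact subset of $W$.

Let $(x,\lambda)\in R$ with $\lambda\in\Lambda_i$. A path from $F_i$ to $x$ in $W(\lambda)$ gives a finite chain from $F_i$ to $x$ with $\|x_{j+1}-x_j\|<w(x_j,\lambda)$. These inequalities persist when $x$ and $\lambda$ vary slightly. By compactness there is one integer $k$ such that $R(\lambda)\subseteq\Gamma^k_{\lambda,1}(F_i)$ for all $i$ and all $\lambda\in\Lambda_i$. Put
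\[
\Sigma(\lambda)=\bigcup_{i:\,\lambda\in\Lambda_i}\Gamma^k_{\lambda,t_i(\lambda)}(F_i).
\]
The graph of $\Sigma$ is closed and lies between $R$ and $W$. At any $\lambda_0$, a term with $t_i(\lambda_0)=0$ equals $F_i$ and is contained in a term with $t_j(\lambda_0)=1$. The terms with $t_i(\lambda_0)>0$ are present and continuous near $\lambda_0$. Thus $\Sigma$ is l.s.c.

Let $f$ be a continuous selection of $T'$. Let $\theta:A\times\Lambda\to[0,1]$ be continuous, zero exactly on the graph of $\Sigma$, and equal to $1$ outside $W$. Define
\[
T''(\xi)=\conv\big(T'(\xi)\cup\{x+\theta(\xi)(f(\xi)-x)\}\big).
\]
Convexity of $\dist(\cdot,T(\xi))$ gives $H_\infty(T,T'')<c$. If $\theta(\xi)=0$, then $x\in T''(\xi)$. If $\theta(\xi)>0$, then $x\notin T'(\xi)$, and a functional that strictly separates $x$ from $T'(\xi)$ also separates it from $T''(\xi)$. So $\Sigma$ is the solution mapping of $T''$, and (i) holds.

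The index criterion now follows from Theorem \ref{main}. Finally, suppose that all $S(\lambda)$ are connected. For $\lambda$ near $\lambda_0$, a small connected neighborhood of $S(\lambda_0)$ contains $S(\lambda)$ and lies in $E_c(\lambda)$. So the components of $E_c(\lambda)$ containing $S(\lambda)$ form a $c$-branch, and $\rho(T,Z_c)=0$.
\end{proof}

The last assertion covers every continuous problem in which each $T(\cdot,\lambda)$ has a convex graph, rotund or not. We close the section by showing that Theorems \ref{main} and \ref{isolated} fail in finite dimensions.

\begin{example}\label{finite}\rm
Give $A=[-3,3]^k\times[-3,3]^d$ the maximum norm and write $x=(x',x'')$. For continuous $\gamma:A\to I^k$, put
\[
T_\gamma(x)=\{\hat x'-\gamma(x)\}\times[-2,2]^d,
\]
where $\hat x'$ is now the truncation of $x'$ to $[-2,2]^k$. Let $L\subseteq D\subseteq I^{k+d}$ be compact, with $\|\gamma\|\ge\kappa$ on $L$ for some $\kappa\in(0,1]$. We claim that
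\begin{equation}\label{unstable}
\rho(T_\gamma,D)\ge\kappa/k\quad\text{if $\gamma|_L$ has no extension to a map $D\to\R^k\setminus\{0\}$.}
\end{equation}

Suppose that $T'$ has no fixed point in $D$ and that $\eta=H_\infty(T_\gamma,T')<\kappa/k$. Separation and a partition of unity give a continuous $p=(p',p'')$ on $D$ with $\langle p,x-y\rangle>0$ for all $y\in T'(x)$. Then $\langle p,x-y\rangle>-\eta\|p\|_1$ for all $y\in T_\gamma(x)$. Minimizing over $y''$ yields $\langle p',\gamma\rangle>-\eta\|p'\|_1$. So $p'$ has no zero on $D$, and on $L$ it is never a negative multiple of $\gamma$. Lemma \ref{tools}(iii) then extends $\gamma|_L$, which proves (\ref{unstable}).

Now take $k=3$ and $d=4$. On $I^7$, let $\gamma$ be the radial extension of a map $\partial I^7\to\partial I^3$ that generates $\pi_6(S^2)\cong\mathbb Z/12$. Apply (\ref{unstable}) to small cubes and their boundaries. The origin is an essential isolated fixed point with a four-dimensional value, although $\pi^s_4=0$. Claim 2 above used infinite dimension only through Lemma \ref{remove}. Its argument, together with the example, shows that a vanishing stable class need not permit removal of fixed points in finite dimensions.

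Theorem \ref{main} fails here as well. Take $P=A$, $D=I^7$ and $0<\eps\le1$. We may take $g=x-\bar\mu$ on $M$, where $\bar\mu$ is the barycenter of $\mu$, and then $M\cap O_\eps=\{\|g\|<\eps\}$. The index is therefore pulled back from the class of $(\gamma(x),v)$ on $I^7\times[-3,3]^4$, relative to the set where this map has norm at least $\eps$. That class lies in $\pi^s_4=0$, whereas $\rho(T_\gamma,D)\ge1/3$.
\end{example}

\section{Applications}

\subsection{Solvability of pessimistic generalized Stackelberg games}

In the generalized Stackelberg game of \cite{HH}, a leader with a continuous cost $f:A\times\Lambda\to\R$ chooses $\lambda\in\Lambda$, and the follower answers with a point of $S(\lambda)$. A leader who cannot control this answer faces the pessimistic problem
\[
\min_{\lambda\in\Lambda}\ \max_{x\in S(\lambda)}f(x,\lambda).
\]
Call $T$ \emph{universally solvable} if this minimum is attained for every continuous $f$.

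\begin{theorem}
Let $A$ be infinite-dimensional, let $T:A\times\Lambda\to2^A$ be a continuous Kakutani mapping, and let $c>0$. There is a universally solvable continuous Kakutani mapping $T'$ with $H_\infty(T,T')<c$ if and only if $e(T,Z_c,P,c)=0$ for some polytope $P\subseteq A$. This holds for every $c>0$ if the response sets $S(\lambda)$ are connected.
\end{theorem}
\begin{proof}
By Theorem \ref{global}, it suffices to show that a continuous Kakutani mapping is universally solvable exactly when its solution mapping $S$ is l.s.c. If $S$ is l.s.c., the inner maximum is continuous in $\lambda$, so it has a minimum.

Otherwise there are $x_0\in S(\lambda_0)$, $s>0$ and $\lambda_k\to\lambda_0$ with $\dist(x_0,S(\lambda_k))\ge s$. Take
\[
f(x,\lambda)=\dist(\lambda,\lambda_0)+\max\{0,s-\|x-x_0\|\}.
\]
The inner maximum is positive at every parameter and tends to $0$ along $(\lambda_k)$.
\end{proof}

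\subsection{Estimating the stability radius by an algorithm}

Let $A$ be a finite-dimensional cube or the Hilbert cube $\prod_{i\ge1}[-2^{-i},2^{-i}]$, with the supremum norm. Rational points and rational linear inequalities involve only finitely many coordinates. An \emph{instance} consists of the following data:
\begin{itemize}
\item a Kakutani mapping $T:A\to2^A$ with a given rational Lipschitz constant $\ell$, and a procedure that approximates $T(x)$ at rational $x$, to any prescribed accuracy in $H$, by a finite set of rational points;
\item a set $D\subseteq A$ that is a finite union of sets, each defined by finitely many non-strict rational linear inequalities;
\item a rational tolerance $\tau>0$.
\end{itemize}
The task is to find a rational number $q$ with
\begin{equation}\label{task}
\min\{1,\rho(T,D)\}-\tau\ \le\ q\ \le\ \rho(T,D_\tau)+\tau.
\end{equation}
Since fixed point sets are closed, $\rho(T,D_\tau)$ decreases to $\rho(T,D)$ as $\tau\to0$.

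\begin{theorem}
There is an algorithm that solves (\ref{task}) for all instances on the Hilbert cube. There is no such algorithm on the cube $[-3,3]^9$.
\end{theorem}
\begin{proof}
On the Hilbert cube, choose $\delta>0$ with $1/\delta$ an integer and $(3+\ell)\delta\le\tau$. Let $P$ be the section of $A$ by sufficiently many initial coordinates; in particular $H(P,A)<\delta$. We can compute a finite cover of $A$ by small closed rational boxes $C_i$, and finite rational sets $F_i\subseteq\ri P$ with $H(F_i,T(x))\le\delta$ for $x\in C_i$. The correspondence $T_1(x)=\bigcup_{i:\,x\in C_i}F_i$ satisfies $H_\infty(T_1,T)\le\delta$.

For $T_1$, the space $M$ is a rational polyhedron. By Remark \ref{support}, we may take $h$ to fix the sets $F_i$, so that $g$ is a rational affine map. By the same remark, $M\setminus O_\eps$ is an explicitly given semialgebraic set for rational $\eps$. Effective triangulation \cite{BPR} and simplicial approximation represent the index by a simplicial map into a sphere. After enough suspensions it is a map into $S^N$, $N\ge2$, from a complex of dimension at most $2N-2$. In this range, stable and ordinary null-homotopy agree by Freudenthal's theorem, and null-homotopy is decidable \cite{Cadek1}.

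Let $q$ be the least $\eps\in\{\delta,2\delta,\dots,1\}$ with $e(T_1,D,P,\eps)=0$, and let $q=1$ if there is none. If the index vanishes at level $q$, Lemma \ref{remove} gives $\rho(T,D)\le q+\delta$. By Lemmas \ref{outer} and \ref{vanish}, it vanishes at every level $\eps>\rho(T,D_\delta)+(2+\ell)\delta$. These two facts give (\ref{task}).

For the second assertion we adapt the reduction of \cite{FK1}. By \cite{Cadek2}, it is undecidable whether a rational piecewise affine map $\alpha:L\to\partial I^3$, given on a subcomplex of a finite four-dimensional complex $D$, extends to $D$. Embed $D$ rationally in $(-1,1)^9$. Subdivide so that $L$ is a full subcomplex and $\alpha$ is affine on its simplices. Extend $\alpha$ to a simplexwise affine map $\gamma_0$ that is zero at the other vertices. Compute a piecewise affine retraction $r$ of a regular neighborhood onto $D$, a rational $\tau<1/6$ such that this neighborhood contains $D_\tau$, and a piecewise affine $\gamma:A\to I^3$ extending $\gamma_0\circ r$. Consider $T_\gamma$ with $k=3$ and $d=6$.

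If $\alpha$ does not extend, then $\rho(T_\gamma,D)\ge1/3$ by (\ref{unstable}), so $q>1/6$.

Suppose that $\alpha$ extends. The set $\{\gamma_0\ne0\}$ deformation retracts onto $L$, so on this set $\gamma_0/\|\gamma_0\|$ is homotopic to the extension of $\alpha$. For $0<\kappa<1$, its restriction to $\{\|\gamma_0\|\ge\kappa\}$ therefore extends to a map $\beta:D\to\partial I^3$. The map $\max\{\|\gamma_0\|,\kappa\}\beta$ has no zero and is within $2\kappa$ of $\gamma_0$. Compose it with $r$ and extend it to a map $\gamma':A\to I^3$ within $2\kappa$ of $\gamma$. Then $T_{\gamma'}$ has no fixed point in $D_\tau$. Hence $\rho(T_\gamma,D_\tau)=0$ and $q<1/6$.

An algorithm for (\ref{task}) on $[-3,3]^9$ would thus decide the extension problem.
\end{proof}

\end{document}
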